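# How Many Features Does Task Interpolation Teach?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared representation is only obliged to contain the features that its training tasks use. With $M$ base classes there are at most $M-1$ of these. We ask how many there are after the task interpolation method MLTI of Yao, Zhang and Finn, which mixes pairs of classes and treats each mixture as a new class. For generic Gaussian classes in $\mathbb R^d$ the number is exactly
$$d+\min\Big\{\tbinom{d+1}{2},\;M+(d-2)\tbinom M2\Big\}.$$
Consequently, every optimal representation supports the Bayes classifier of every unseen Gaussian task if and only if $M(M-1)\ge d+3$. Without interpolation this takes $\binom{d+2}2$ classes. The count extends to every choice of pairs to mix, and it separates intra-task from cross-task interpolation. We also determine the price of the saving: for well-conditioned centered classes and $M\gtrsim\sqrt d$, the best task diversity constant is $\exp(-\Theta(d^2/M^2))$, up to polynomial factors in $d$.

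## 1 Introduction

Meta-learning is useful when the representation fitted to the training tasks contains what a new task needs. The usual guarantees assume *task diversity*: the optimal heads of the training tasks must span the feature space [3, 4, 5]. Learning $D$ features therefore takes at least $D$ binary tasks, or $D+1$ classes. When classes are scarce, no amount of data per class restores this condition.

MLTI [1] was designed for this scarce regime. It pairs the classes of two tasks, averages their samples with a random weight $\lambda$, and gives each averaged class a label of its own. Its existing analyses view the resulting loss as a regularized version of the original loss [1, 2]. However, a new class has a new density, and recognizing it may require a feature that no original task uses. This suggests a question: *which features do the interpolated tasks force a learner to acquire, and how many classes does it take to force all of them?*

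We answer it for Gaussian classes with unknown means and covariances, where the full feature space has dimension $D=d(d+3)/2$. Interpolation combines covariances linearly, whereas the optimal classifier depends on their inverses. As $\lambda$ varies, one pair of classes therefore traces a curve of classifiers that spans $2d$ dimensions. The main difficulty is that the $\binom M2$ curves come from only $M$ matrices. We show that they are nevertheless as linearly independent as their shared endpoints and linear terms allow.

Our contributions are as follows. (1) We count the forced features exactly, for every interpolation pattern. (2) We deduce sharp thresholds: about $d^2/2$ disjoint binary tasks are needed without interpolation, $d/2$ with intra-task interpolation, and $\sqrt d/2$ with MLTI. (3) We determine the trade-off between the number of classes and the strength of the diversity they produce.

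## 2 Preliminaries

**Problem statement.** Let $d\ge2$. The base classes are $P_a=\mathcal N(\mu_a,\Sigma_a)$, $a\in[M]$, with $\Sigma_a\succ0$. A task is an ordered pair $(a,a')$ of different classes with equal priors. Labels are shuffled, so both orders occur.

A statement holds for *generic* classes if it holds outside the zero set of a nonzero polynomial in the means and covariances. In particular, it holds almost surely when these parameters have a joint density.

**Task interpolation.** We study the non-label-sharing rule of [1], applied to the inputs. It draws two tasks $(a,a')$, $(b,b')$ and an independent weight $\lambda\sim\mathrm{Beta}(\alpha,\beta)$. The interpolated task is to distinguish $P^\lambda_{ab}$ from $P^\lambda_{a'b'}$, where
$$P^\lambda_{ab}=\mathcal N\big(\lambda\mu_a+(1-\lambda)\mu_b,\ \lambda^2\Sigma_a+(1-\lambda)^2\Sigma_b\big)$$
is the law of $\lambda X+(1-\lambda)X'$ for independent $X\sim P_a$ and $X'\sim P_b$.

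**The meta-learner.** As in the gradient-based model of [1, Section 4.1], there is a shared representation and a linear head for each task, trained with the logistic loss. The representation $\phi$ may be any measurable map of finite width. Heads are fully adapted, and losses are population losses. Let $L_\tau$ be the log-likelihood ratio of task $\tau$ and let $\sigma$ be the sigmoid. The excess meta-training loss is
$$\mathcal E=\mathbb E_\tau\,\mathbb E_{x\sim\tau}\,\mathrm{KL}\big(\sigma(L_\tau(x))\,\big\|\,\sigma(w_\tau^\top\phi(x)+c_\tau)\big),$$
where KL is the divergence between Bernoulli laws. We call $\phi$ *optimal* if some heads give $\mathcal E=0$.

## 3 Features Forced by Task Interpolation

Let $\mathcal Q$ be the space of polynomials of degree at most two, modulo constants. It has dimension $D$ and contains the log-likelihood ratio of every Gaussian task.

**Definition 1 (forced features).** *The forced feature space $\mathcal F\subseteq\mathcal Q$ is the span of $L_\tau$ over the training tasks. Training is complete if $\mathcal F=\mathcal Q$.*

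**Definition 2 (mixing graph).** *The mixing graph $H$ has vertex set $[M]$. It has an edge $\{a,b\}$, $a\ne b$, when class $a$ is mixed with class $b$ with positive probability. We write $|H|$ for its number of edges.*

The first lemma shows that completeness is exactly the condition for guaranteed transfer. It holds with or without interpolation.

**Lemma 1.**

*(a) A representation $\phi$ is optimal if and only if every element of $\mathcal F$ is almost everywhere an affine function of $\phi$. The least width of an optimal representation is $\dim\mathcal F$.*

*(b) Suppose training is complete. For every Gaussian task and every $\delta>0$ there is $\varepsilon>0$ such that any $\phi$, of any width, with $\mathcal E\le\varepsilon$ has a head whose error on that task is within $\delta$ of the Bayes error.*

*(c) Suppose training is not complete. Then some optimal $\phi$ has best-head error strictly above the Bayes error on almost every Gaussian task.*

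Two extensions need no change in the count below. For $N$-way tasks, $\mathcal F$ is spanned by the log-likelihood ratios of pairs of labels, and each such pair is a binary task of the above form. Also, appending independent noise coordinates with a class-independent law changes no $L_\tau$, because the classes of a task share $\lambda$. So $d$ may be read as the dimension of the signal.

## 4 Theoretical Analysis

We first count the forced features, then compare interpolation strategies, and finally measure how strongly the features are forced. Proofs are in Appendix A. Appendix B treats the label-sharing scenario.

### 4.1 The number of forced features

For $a\neq b$ let
$$\mathcal P_{ab}=\operatorname{span}\{(\Sigma_a+t\Sigma_b)^{-1}:t>0\},$$
and identify a symmetric matrix with its quadratic form.

**Lemma 2.** *Suppose $H$ has no isolated vertex. For generic classes, each $\mathcal P_{ab}$ has dimension $d$, and*
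$$\mathcal F=\{\text{linear forms}\}\oplus\sum_{\{a,b\}\in H}\mathcal P_{ab}.$$

Thus a single binary task, mixed with its own relabeling, already forces $2d$ features. Our main result determines how different pairs combine.

**Theorem 1.** *Suppose $H$ has no isolated vertex. For generic classes,*
$$\dim\mathcal F=d+\min\Big\{\tbinom{d+1}2,\ M+(d-2)|H|\Big\}.$$
*If $|H|\ge M$, training is complete if and only if $2|H|\ge d+3$.*

Each class contributes one quadratic feature, and each mixed pair contributes $d-2$ more, until none are left. The shape of $H$ plays no further role.

Some genericity is necessary. If all covariances are equal, the log-likelihood ratio of an interpolated task is, modulo constants, a linear combination of those of its parents. Interpolation then forces nothing new.

### 4.2 Comparison of interpolation strategies

The natural parameters of Gaussians fill an open subset of $\mathcal Q$. So without interpolation, $n$ generic tasks with disjoint classes force $\min\{D,n\}$ features, and all tasks on $M$ generic classes force $\min\{D,M-1\}$. Theorem 1 gives the remaining cases.

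**Corollary 1.** *For $n\ge2$ binary tasks on $2n$ generic classes:*

| Strategy | Mixing graph | Complete if and only if |
|---|---|---|
| No interpolation | none | $n\ge d(d+3)/2$ |
| Intra-task only | perfect matching | $n\ge (d+1)/2$ |
| Cross-task only | complement of the matching | $4n(n-1)\ge d+3$ |
| MLTI (both) | complete graph | $2n(2n-1)\ge d+3$ |

*If every pair from a pool of $M\ge3$ generic classes is a task, then MLTI is complete if and only if $M(M-1)\ge d+3$.*

For example, take $d=129$ and twelve classes, the size of the miniImagenet-S pool in [1]. The original tasks force 11 features, and MLTI forces all 8514. The randomness of $\lambda$ is essential. At $\lambda=1/2$ there are only $\binom{M+1}2$ interpolated classes, which here force at most 77 features.

Mixing one more task removes the dependence on the dimension.

**Proposition 1.** *Suppose three tasks are mixed at a time with Dirichlet weights, and all pairs of classes are tasks. Then three generic classes give complete training for every $d$.*

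### 4.3 The strength of the diversity

Quantitative transfer bounds depend on the least eigenvalue of the second-moment matrix of the optimal heads [3, 4, 5]. Consider centered classes with $\frac12I\preceq\Sigma_a\preceq3I$, and let MLTI draw its two tasks independently and uniformly from all pairs. Write $L_\tau(x)=x^\top\Theta_\tau x+\text{const}$ with $\Theta_\tau$ symmetric, and set
$$\nu=\min_{Q=Q^\top,\ \|Q\|_F=1}\ \mathbb E_\tau\langle Q,\Theta_\tau\rangle^2 .$$
Let $\nu^*(M)$ be the supremum of $\nu$ over all such families of at most $M$ classes.

**Theorem 2.** *There are $c,C>0$, depending only on $\alpha,\beta$, such that for $d\ge3$ and $M\ge C\sqrt d$,*
$$c\,d^{-6}\exp(-Cd^2/M^2)\ \le\ \nu^*(M)\ \le\ C\,d\exp(-cd^2/M^2).$$

Hence inverse-polynomial diversity first becomes possible at $M\asymp d/\sqrt{\log d}$. Without interpolation, $\nu=0$ whenever $M\le\binom{d+1}2$.

The theorem also limits the practical reading of Corollary 1. At $M\asymp\sqrt d$, some features of well-conditioned classes are forced only exponentially weakly.

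## 5 Related Work

The analyses of task interpolation in [1, 2] expand the loss and bound the Rademacher complexity of a regularized class. They do not identify the learned features. Diversity conditions appear in [3, 4, 5], and the corresponding rank condition for identifiability appears in [6, 7]. Lemma 1 is an argument of that familiar type. These works assume that the condition holds. We determine when interpolation creates it, which can happen with $\Theta(D^{1/4})$ classes.

The closest feature-learning results concern ordinary Mixup. They show that gradient descent picks up a second view [8] or rare features [9] that already predict the original labels. Here the new features are unnecessary for every original task. Mixtures are also treated as separate classes, empirically, in [10].

Algebraically, the case of one pair is classical. Its quadratic features are the squares of the Fukunaga–Koontz coordinates [11], and the inverses in a generic pencil form a rational normal curve [12]. The spanning fact behind Proposition 1 belongs to the classical theory of symmetric determinants [13]. We know of no earlier form of Theorem 1 for a general graph of pencils.

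The proof of Theorem 1 passes through a rigidity matroid, that of a Hadamard product of graphic linear spaces [15, 16]. We prove the few facts needed about it (Lemma 3) without claiming them as new. The degeneration to trees follows the tropical viewpoint of [14], and the decomposition used is the zigzag book embedding of the complete graph [17].

## 6 Conclusion

Interpolated classes demand features that the original classes do not, and for generic Gaussians these can be counted exactly. Our results concern population losses, fully adapted heads and input-level mixing. They do not analyze gradient descent or mixing at a trained hidden layer. The lower bound of Theorem 2 uses designed classes, and whether random classes attain it remains open.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Suppose representations $\phi_n$, with suitable heads, have $\mathcal E\to0$. Along a subsequence, the inner expectation tends to zero for almost every $\tau$. By Pinsker's inequality, the logits for these $\tau$ converge to $L_\tau$ in probability. All the Gaussian laws and mixtures involved are equivalent, so this holds under each of them.

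The $L_\tau$ are continuous in $\lambda$, so these tasks still span $\mathcal F$. Hence, along the subsequence, every element of $\mathcal F$, with any constant term, is a limit in probability of affine functions of $\phi_n$.

Taking a constant sequence gives the "only if" part of (a), since finite-dimensional spaces are closed. The rest of (a) is immediate.

For (b), the log-likelihood ratio of two distinct Gaussians vanishes only on a null set. Convergence in probability to it therefore gives convergence to the Bayes error. So no sequence of counterexamples with $\mathcal E\to0$ exists.

For (c), let $\phi$ be a basis of $\mathcal F$. Almost every task has a log-likelihood ratio $L\notin\mathcal F$ of degree exactly two. The error is continuous on the unit sphere of heads, so it is minimized by some logit $f\ne0$.

Suppose this minimum is the Bayes error. Then $fL\ge0$ everywhere. Since $L$ changes sign, some line meets $\{L=0\}$ in two simple roots. Fix a point $x_0$ of that line with $L(x_0)\ne0$. On every nearby line through $x_0$, $f$ vanishes at both roots of $L$, so $f=(f(x_0)/L(x_0))L$ there. This identity holds on an open set, and hence everywhere. That contradicts $L\notin\mathcal F$. ∎

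### A.2 Proof of Lemma 2

Suppose $P^\lambda_{ab}$, with $a\ne b$, is contrasted with $P^\lambda_{a'b'}$. Choose $U=[u_1,\dots,u_d]$ with $U^\top\Sigma_aU=I$ and $U^\top\Sigma_bU=\operatorname{diag}(s_i)$. Put $\xi_i=u_i^\top(x-\mu_b)$ and $\delta_i=u_i^\top(\mu_a-\mu_b)$. Generically:

1. The $s_i$ are distinct and all $\delta_i\neq0$. Equivalently, $\mu_a-\mu_b$ is a cyclic vector of $\Sigma_b\Sigma_a^{-1}$.
2. No $s_i$ is an eigenvalue of $\Sigma_{a'}^{-1}\Sigma_{b'}$.

Indeed, these conditions say that a determinant and a resultant are nonzero. Both hold when the covariances are diagonal and all their diagonal entries and the mean coordinates are algebraically independent. For the second condition this uses $a\ne b$ and $b\ne b'$.

We have $(\Sigma_a+t\Sigma_b)^{-1}=\sum_iu_iu_i^\top/(1+ts_i)$. So $\mathcal P_{ab}=\operatorname{span}\{u_iu_i^\top\}$ has dimension $d$, and it contains the linearly independent matrices $\Sigma_a^{-1}$ and $\Sigma_b^{-1}$.

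Modulo constants, the log-density of $P_{ab}^\lambda$ is
$$-\frac12\sum_{i=1}^d\frac{\xi_i^2-2\lambda\delta_i\xi_i}{\lambda^2+(1-\lambda)^2s_i}.$$
Let $\Lambda$ be a real linear functional on $\mathcal Q$ that annihilates $\mathcal F$. Then $\Lambda(L_\tau)$ is a rational function of $\lambda$ that vanishes identically.

The $i$-th denominator has a simple non-real root $\lambda_i$. By conditions 1 and 2, no other term from either class has a pole there. The residue gives
$$\Lambda(\xi_i^2)=2\lambda_i\delta_i\Lambda(\xi_i).$$
Taking imaginary parts yields $\Lambda(\xi_i)=0$, and then $\Lambda(\xi_i^2)=0$. So $\mathcal F$ contains all linear forms and $\mathcal P_{ab}$.

Conversely, the quadratic part of every interpolated log-density lies in some $\mathcal P_{ab}$ with $\{a,b\}\in H$. For a class mixed with itself, this uses that $H$ has no isolated vertex. ∎

### A.3 Two combinatorial lemmas

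For a vector $z$ with distinct coordinates, define the divided differences
$$\Delta_zw\,(ij)=\frac{w_i-w_j}{z_i-z_j}.$$
Call a graph on a vertex set $V$ *$m$-free* if the following holds whenever the coordinates of $z^1,\dots,z^m\in\mathbb R^V$ are algebraically independent over $\mathbb Q$: every real function on its edges equals $\sum_{b=1}^m\Delta_{z^b}w^b$ for some $w^1,\dots,w^m\in\mathbb R^V$.

This is a rank condition on a matrix whose entries are rational functions over $\mathbb Q$. It therefore suffices to verify it at any one choice of $z^1,\dots,z^m$.

**Lemma 3.** *(a) Subgraphs of $m$-free graphs are $m$-free. (b) Adding a new vertex with at most $m$ edges preserves $m$-freeness. (c) The complete graph $K_{2m-1}$ is $m$-free.*

*Proof.* Part (a) is clear. In (b), the variables $w^b_v$ of the new vertex $v$ affect only the new edges $vj$. They do so through the matrix $\big(1/(z^b_v-z^b_j)\big)_{j,b}$. Its entries are algebraically independent, so it has full row rank.

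For (c), consider the intervals $S=\{p+1,\dots,q\}\subseteq[2m-1]$ with at least two elements. Let $\chi_S$ be the indicator of the edges with both ends in $S$. These functions form a basis of the edge functions, by triangularity with respect to length.

Put $S$ in family $\lfloor(p+q)/2\rfloor\bmod m$. If two intervals overlap without being nested, then $p<p'<q<q'$, so
$$2\le(p'+q')-(p+q)\le2m-2,$$
and they lie in different families. Thus any two members of one family are nested or disjoint.

Fix a family. Define an increasing vector $z$ by the gaps $z_{l+1}-z_l=\eta^{\kappa_l}$, where $\kappa_l$ counts the members containing both $l$ and $l+1$. For a member $S$, let $w_i=z_{\pi(i)}$, where $\pi(i)$ is the point of $S$ nearest to $i$. We claim that $\Delta_zw\to\chi_S$ as $\eta\to0$.

On edges inside $S$ the quotient is $1$. On any other edge, the numerator is a sum of gaps inside $S$. If that sum is nonempty, the denominator also contains a gap with exactly one end in $S$. Every member containing this boundary gap strictly contains $S$. Its exponent is therefore smaller than the exponent of every gap inside $S$, and the quotient tends to $0$.

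Use one vector $z$ for each of the $m$ families. For small $\eta$, the resulting divided differences are close to a basis, so they span. ∎

**Lemma 4.** *Let $m_1,\dots,m_s\ge1$ and $k=\sum_t m_t$. There are edge-disjoint graphs $G_t\subseteq K_d$, with $G_t$ being $m_t$-free, such that:*

- *if $d\ge2k$, each $G_t$ has $m_t(d-2)+1$ edges;*
- *if $d<2k$, the $G_t$ cover all edges of $K_d$.*

*Proof.* Let $d\ge2k$. Choose disjoint vertex sets $V_t^+,V_t^-$ of size $m_t$, put $V_t=V_t^+\cup V_t^-$, and fix $o_t\in V_t^+$. Start $G_t$ with the complete graph on $V_t\setminus\{o_t\}$. Then attach the other vertices as follows:

- join $o_t$ to all of $V_t^-$;
- for $u>t$, join each vertex of $V_u^\pm$ to all of $V_t^\pm$;
- for $u<t$, join each vertex of $V_u^\pm$ to all of $V_t^\mp$;
- join each vertex outside $\bigcup_uV_u$ to all of $V_t^+$.

By Lemma 3, $G_t$ is $m_t$-free. Its number of edges is
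$$\tbinom{2m_t-1}2+m_t(d-2m_t+1)=m_t(d-2)+1.$$
Between $V_t$ and $V_u$ with $t<u$, equal-sign edges go to $G_t$ and opposite-sign edges go to $G_u$. So the graphs are edge-disjoint.

For the second case it suffices, by Lemma 3(a), to cover $K_{2k-1}$. In the construction on $2k$ vertices, the only unused edges are $o_tv$ with $v\in V_t^+\setminus\{o_t\}$. Delete $o_1$, which removes those with $t=1$. For $t>1$, each such $v$ has lost its $G_1$-edge to $o_1$, and we give $G_1$ the edge $o_tv$ instead.

The new $G_1$ is built from the complete graph on $V_1\setminus\{o_1\}$ by adding first the vertices $o_t$ and then the rest. Each has at most $m_1$ edges to earlier vertices. So $G_1$ is still $m_1$-free, and all edges are covered. ∎

### A.4 Proof of Theorem 1

By Lemma 2 we must find the dimension of $\mathcal P=\sum_{\{a,b\}\in H}\mathcal P_{ab}$. Modulo the $M$ matrices $\Sigma_a^{-1}$, each $\mathcal P_{ab}$ contributes at most $d-2$ dimensions. This proves the upper bound.

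For the lower bound, consider the finite family
$$(\Sigma_a+t\Sigma_b)^{-1},\qquad\{a,b\}\in H,\quad b<a,\quad t\in[d].\tag{1}$$
Its entries are rational in the covariances. So it suffices to find one choice of covariances at which it has the claimed rank.

**Step 1: assigning matrix entries to classes.** Number the classes component by component, so that every class except the first of its component has an earlier neighbor. Let $m_a$ be the number of earlier neighbors of $a$. Call $r\ge3$ a *root* if $m_r=0$. In that case $r$ is the only earlier neighbor of $r+1$.

Apply Lemma 4 to the numbers $m_a$ of the non-roots $a\ge3$, whose sum is $|H|-1$. This gives edge-disjoint $m_a$-free graphs $G_a\subseteq K_d$. For each root $r$, let $G_r$ consist of one unused edge if any remains, and let it be empty otherwise. Put $G_1=G_2=\emptyset$. The total number of assigned edges is at least
$$\min\Big\{\tbinom d2,\ (|H|-1)(d-2)+M-2\Big\}.\tag{2}$$

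Let $B_a$ be the adjacency matrix of $G_a$. Choose positive, algebraically independent numbers $y_{ai}$, and set
$$\Sigma_a=\operatorname{diag}(y_{a1},\dots,y_{ad})+\epsilon B_a.$$

**Step 2: linearization.** The members of (1) for the edge $\{1,2\}$ span the diagonal matrices, by the Cauchy determinant formula. Now take the assigned off-diagonal entries $ij$ of the members of (1), divide them by $-\epsilon$, and let $\epsilon\to0$. They converge to the matrix
$$R_{(a,b,t),\,ij}=\frac{(B_a)_{ij}+t(B_b)_{ij}}{(y_{ai}+ty_{bi})(y_{aj}+ty_{bj})}.$$
We show that $R$ has full column rank. For small $\epsilon\neq0$, the rank of (1) is then at least $d$ plus the quantity (2), which is the required bound.

**Step 3: full column rank.** For a non-root $a\ge3$, let block $a$ consist of the rows $(a,b,t)$ and the columns in $G_a$. If $a-1$ is a root, add the column in $G_{a-1}$, if there is one. The rows of block $a$ vanish on the columns of later blocks. So it suffices to show that each diagonal block has full column rank.

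In block $a$, multiply column $ij$ by $y_{ai}y_{aj}$, and put $z^b_i=y_{bi}/y_{ai}$ for each earlier neighbor $b$. These numbers are algebraically independent. On $G_a$, row $(a,b,t)$ becomes
$$\frac1{(1+tz^b_i)(1+tz^b_j)}=\Delta_{z^b}w\,(ij),\qquad\text{where } w_i=\frac{z_i^b}{1+tz_i^b}.$$
As $t$ runs over $[d]$, these vectors $w$ form a basis of $\mathbb R^d$, again by Cauchy's formula. Since $G_a$ is $m_a$-free, the rows span all functions on $G_a$.

Finally, suppose $r=a-1$ is a root with $G_r=\{ij\}$, and write $z=z^r$. The entry in this extra column is
$$\frac t{(1+tz_i)(1+tz_j)}=-\Delta_z(w/z)\,(ij),$$
where the division is coordinatewise. The combination of rows with $w=(1,\dots,1)$ vanishes on $G_a$ and equals $1/(z_iz_j)\ne0$ in the extra column. So this block has full column rank too. This proves the dimension formula.

**Step 4: the threshold.** Completeness is equivalent to
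$$M+(d-2)|H|-\tbinom{d+1}2=(M-3)+(d-2)\Big(|H|-\frac{d+3}2\Big)\ge0.$$
Let $|H|\ge M$, so that $M\ge3$. If $2|H|\ge d+3$, both terms are nonnegative. If $2|H|\le d+2$, the expression is at most $M-3-(d-2)/2\le M-|H|-1<0$. ∎

### A.5 Proof of Proposition 1

Letting the third weight tend to zero and applying Lemma 2 shows that $\mathcal F$ contains the linear forms and $\mathcal P_{12}$. Mix the tasks $(1,2)$, $(2,1)$ and $(3,1)$. The inverse covariance of the second mixed class lies in $\mathcal P_{12}$. So $\mathcal F$ contains $(\Sigma_1+s\Sigma_2+u\Sigma_3)^{-1}$ for all $s,u>0$. It suffices to give one triple for which these span all symmetric matrices.

Take $\Sigma_1=Y=\operatorname{diag}(y_i)$ with distinct positive entries, $\Sigma_2=I$, and $\Sigma_3=3I+B$, where $B$ is the adjacency matrix of the path on $[d]$. By analytic continuation, the span contains the coefficient of $u^j$ in $(Y+sI+uB)^{-1}$, for every $j\ge0$ and $s>0$.

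This coefficient vanishes beyond the $j$-th diagonal. Its $(i,i+j)$ entry is $(-1)^j\prod_{l=i}^{i+j}(y_l+s)^{-1}$. For fixed $j$, these functions of $s$ are linearly independent, because each has a pole that those with smaller $i$ lack. Induction on $j$ gives all symmetric matrices. ∎

### A.6 Proof of Theorem 2

Put $v=\lambda^2+(1-\lambda)^2\in[\frac12,1]$, $t=\lambda^2/v$, and $K_{ab}(t)=(t\Sigma_a+(1-t)\Sigma_b)^{-1}$. Then
$$\Theta_\tau=-\frac{K_{ab}(t)-K_{a'b'}(t)}{2v}.$$

**Upper bound.** Expand
$$K_{ab}(t)=\frac13\sum_{j\ge0}\Big(I-\frac{t\Sigma_a+(1-t)\Sigma_b}3\Big)^j.$$
The first $q$ terms form a polynomial in $t$ with $q$ symmetric matrix coefficients. The remainder has operator norm at most $2(5/6)^q$.

For $q=\lfloor d^2/(2M^2)\rfloor$, all pairs $(a,b)$ together give fewer than $\binom{d+1}2$ coefficients. A unit $Q$ orthogonal to all of them has $|\langle Q,\Theta_\tau\rangle|\le4\sqrt d\,(5/6)^q$ for every $\tau$. Hence $\nu\le16d\,(5/6)^{2q}$.

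**Lower bound.** We use the following estimate. Let $z_1,\dots,z_q\in[0,8]$ satisfy $|z_j-z_{j'}|\ge|j-j'|/q$. Let $J'$ be a fixed bounded interval, and let $f(s)=\sum_jc_j/(z_j-s)$. Then
$$\max_j|c_j|\le e^{Cq}\,\|f\|_{L^2(J')}.\tag{3}$$
To see this, note that $p=f\prod_j(z_j-s)$ is a polynomial of degree below $q$ with $\|p\|_{L^2(J')}\le C^q\|f\|_{L^2(J')}$. Expanding $p$ in Legendre polynomials gives $|p(z_j)|\le C^q\|p\|_{L^2(J')}$. On the other hand,
$$|p(z_j)|\ge|c_j|\,\frac{(j-1)!\,(q-j)!}{q^{q-1}}\ge|c_j|\,e^{-Cq}.$$

*Pairing the coordinates.* Let $q=2^r\le d/3$. Split the coordinates into $\lceil d/q\rceil$ groups of size $q$, the last possibly incomplete. Label them $(g,l)$, with $g$ the group and $l\in\mathbb F_2^r$. A *list* is one of the following partial injections, undefined wherever its value does not exist:

- the map $l\mapsto(g,l)$;
- the map $l\mapsto(g,l+\gamma)$ on $\{l:l_k=0\}$, where $k\in[r]$ and $\gamma$ is supported either on bits $1,\dots,\lfloor k/2\rfloor$ or on bits $\lfloor k/2\rfloor+1,\dots,k$.

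There are $O(d/\sqrt q)$ lists.

Any two distinct coordinates $(g,x)$ and $(g',x')$ equal $u(l)$ and $u'(l)$ for some $l$ and some lists $u,u'$ with disjoint ranges. If $x=x'$, use lists of the first kind. Otherwise let $k$ be the highest bit where $x$ and $x'$ differ, with $x_k=0$ say. Split $x+x'=\gamma+\gamma'$ into its low and high parts, and take $l=x+\gamma$. The two ranges are disjoint because they differ in bit $k$.

*The classes.* Let $(y_l)$ enumerate $\{1+j/q:j\in[q]\}$. Let $Y_g$ be the diagonal matrix with entry $y_l$ at $(g,l)$ and $1$ outside group $g$. Use as covariances two copies of $I$, all the $Y_g$, and
$$Y_h\pm\frac12\sum_{l\in\operatorname{dom}u}\big(e_{(h,l)}e_{u(l)}^\top+e_{u(l)}e_{(h,l)}^\top\big)\tag{4}$$
for each list $u$ and each $h\in\{1,2,3\}$ other than the group of $u$. There are $M_0\le C_0d/\sqrt q$ classes, all with spectrum in $[\frac12,\frac52]$.

Fix a unit $Q$ and put $\eta^2=\mathbb E\langle Q,\Theta_\tau\rangle^2$. Call one copy of $I$ class $0$. For $a,b\ne0$, the tasks $(a,0)$ and $(b,0)$ are drawn together with probability at least $M_0^{-4}$. The density of $t$ is bounded below on $J=[\frac14,\frac13]$. Therefore
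$$\big\|\langle Q,K_{ab}(t)-I\rangle\big\|_{L^2(J)}\le CM_0^2\,\eta\qquad(a,b\neq 0).\tag{5}$$

*Diagonal entries.* Mix $Y_g$ with the other copy of $I$. With $s=-1/t$, the function in (5) is
$$-\sum_l\frac{(y_l-1)\,Q_{(g,l),(g,l)}}{(y_l-1)-s}.$$
Since $y_l-1\ge1/q$, (3) bounds every diagonal entry of $Q$ by $e^{Cq}M_0^2\eta$.

*Off-diagonal entries.* Take lists $u,u'$ with disjoint ranges, and choose $h\in\{1,2,3\}$ different from their groups. Mix the corresponding classes (4), with signs $\omega$ and $\omega'$. The mixed covariance is block diagonal. When $u(l)$ and $u'(l)$ are both defined, its block on $(h,l),u(l),u'(l)$ is
$$\begin{pmatrix}y_l&\omega t/2&\omega'(1-t)/2\\ \omega t/2&1&0\\ \omega'(1-t)/2&0&1\end{pmatrix}.$$
The $(2,3)$ entry of its inverse is $\omega\omega'\,t(1-t)/(4y_l-s)$, where now $s=t^2+(1-t)^2$. Apart from these entries and their transposes, every entry of $K_{ab}(t)$ is independent of at least one of the two signs. So
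$$\frac14\sum_{\omega,\omega'=\pm1}\omega\omega'\,\langle Q,K_{ab}(t)-I\rangle=2t(1-t)\sum_{l\in\operatorname{dom}u\,\cap\,\operatorname{dom}u'}\frac{Q_{u(l),u'(l)}}{4y_l-s}.$$
The map $t\mapsto s$ is a diffeomorphism on $J$. Hence (3) and (5) bound every off-diagonal entry of $Q$ by $e^{Cq}M_0^2\eta$.

*Conclusion.* We obtain $1=\|Q\|_F\le d\,e^{Cq}M_0^2\eta$, and so $\nu\ge d^{-6}e^{-C'q}$. Let $q\ge1$ be the least power of two with $q\ge(C_0d/M)^2$. Then $M_0\le M$ and $q\le\max\{1,2C_0^2d^2/M^2\}$. This is at most $d/3$ when $d\ge3$ and $M\ge C_0\sqrt{6d}$, so the construction applies and the lower bound follows. ∎

## Appendix B. The Label-Sharing Scenario

For linear representations and squared loss, the same mechanism operates without any Gaussian assumption. Consider two regression tasks with finite second moments, centered inputs, input covariances $\Sigma_1,\Sigma_2\succ0$, and least-squares vectors $w_1,w_2$. Mix the inputs and the labels of independent samples with weight $\lambda$.

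Put $A=\Sigma_1^{-1}\Sigma_2$ and $s=(1-\lambda)^2/\lambda^2$. The least-squares vector of the interpolated task is
$$(\Sigma_1+s\Sigma_2)^{-1}(\Sigma_1w_1+s\Sigma_2w_2)=w_2+(I+sA)^{-1}(w_1-w_2).$$
Letting $s\to\infty$, and expanding at $s=0$, shows that these vectors span
$$\mathbb Rw_2+\operatorname{span}\{A^j(w_1-w_2):j\ge0\}.$$
This is all of $\mathbb R^d$ for generic parameters. Thus two interpolated tasks force all $d$ linear features, which takes $d$ tasks without interpolation.
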